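\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\V}{\mathbf{V}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\No}{\mathit{No}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\lf}{\mathrm{left}}
\newcommand{\rt}{\mathrm{right}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{down}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{{\triangleright}}
\newcommand{\lend}{{\triangleleft}}

\title{Size and Arity of Datalog Rewritings\\ of Regular Path Queries using Views}
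\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to rewrite a Regular Path Query (RPQ) in terms of RPQ views, for languages that exclude the empty word. Francis, Segoufin and Sirangelo proved that a Datalog rewriting exists whenever the views determine the query in a monotone way. In the worst case their program has arity exponential in both the query and the views, and at least doubly exponential size.

Suppose that the query is given by a nondeterministic automaton with $q$ states, and the views by automata with $m$ states in total. Our main result is that, under monotone determinacy, a rewriting of arity $O(m2^q/\sqrt q+2^q)$ can be computed in time polynomial in the input and in $2^q$. For $m\ge 2q$ this arity is worst-case optimal up to a constant factor. For two-way RPQs the optimal arity in the same range is $\Theta(m2^q)$. In particular no fixed arity is sufficient.

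We also extend the existence of a rewriting, without these bounds, to unions of tree-shaped conjunctive two-way RPQs and to all MSO-definable views that are possibly infinite unions of conjunctive queries with distinct output variables. This covers conjunctive RPQ views. Monotone determinacy is decidable in this setting.
\end{abstract}

\noindent\textbf{Keywords:} Regular Path Queries, Views, Rewriting, Datalog, Arity

\section{Introduction}

We investigate the cost of rewriting a query over a graph database when only a view of the database is available. The basic queries on such databases are the \emph{Regular Path Queries} (RPQs), which ask for the endpoints of the paths whose label is in a given regular language. A view $\V$ is a finite set of queries. A \emph{rewriting} of a query $Q$ using $\V$ is a query that recovers $Q(D)$ from $\V(D)$, for every database $D$. Rewritings are needed whenever the data is cached, hidden, or spread over several sources.

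It is undecidable whether an RPQ has a rewriting using RPQ views~\cite{GMO18}. The picture changes if $Q(D)$ is required to grow with $\V(D)$. This property, \emph{monotone determinacy}, is decidable for RPQs~\cite{CDLV02}, and Francis, Segoufin and Sirangelo~\cite{FSS15} proved that it implies the existence of a rewriting in Datalog.

Their rewriting is very large. Let $q$ be the number of states of a nondeterministic automaton for $Q$, and let $m$ be the total number of states of such automata for $\V$. The rewriting is the canonical program of Feder and Vardi~\cite{FV98} for a structure $T$ with $2^q$ nodes. Its arity is $l+2$, where $l=|T|\cdot N(\V)$ and $N(\V)$ is the number of states of the product of the minimal deterministic automata of the views. Thus $l$ can be as large as $2^{q+\Omega(m)}$. Written in the usual way, the program has at least $|T|^l$ internal symbols, which is doubly exponential in both $q$ and $m$. Much of this cost might have been an artifact of the proof: it is asked in~\cite{FSS15} whether linear programs of arity~2 are always enough.

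We settle the order of magnitude of the arity, and we reduce the size to a single exponential in the query alone. Throughout the paper, regular languages do not contain the empty word. Example~\ref{ex:eps} shows that Datalog rewritings may fail to exist otherwise.

Our main result (Theorem~\ref{thm:main}) is that, under monotone determinacy, a Datalog rewriting can be computed in time polynomial in the input and in $2^q$. For a fixed query it is therefore computed in polynomial time from the views. Its arity is $O(m2^q/\sqrt q+2^q)$ for RPQs, and $O(m2^q)$ for two-way RPQs, which may also follow edges backwards.

We then prove that both bounds on the arity are optimal in the worst case, up to a constant factor, as soon as $m\ge 2q$ (Corollary~\ref{cor:tight}). The lower bound holds for all Datalog rewritings, whatever their number of variables. It shows that the size must be exponential in $q$. It also shows that no bound on the arity is sufficient, with or without linearity.

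The same program works for a much larger class of views. We show that monotone determinacy is decidable, and equivalent to the existence of a Datalog rewriting, when the query is a union of tree-shaped conjunctive two-way RPQs and each query of the view is an MSO-definable, possibly infinite, union of conjunctive queries with distinct output variables (Theorem~\ref{thm:mso}). This applies for instance to an RPQ with conjunctive RPQ views, a case in which plain determinacy is undecidable~\cite[Section~3]{FSS15}.

\paragraph{Related work}
The closest work is~\cite{FSS15}, and we take two ideas from it. The first is to scan the view of a path while remembering a few representative nodes. The second is to pass from paths to arbitrary databases by homomorphisms. The extension to two-way RPQs is announced there without proof or bounds. The reduction of view-based query answering to constraint satisfaction, and the converse encoding of constraints by views, are due to Calvanese, De Giacomo, Lenzerini and Vardi~\cite{CDLV00}. They combined this reduction with automata to decide monotone determinacy~\cite{CDLV02}, and treated two-way queries in~\cite{CDLV07}.

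Benedikt, Kikot, Ostropolski-Nalewaja and Romero~\cite{BKOR20} studied monotone determinacy for fragments of Datalog; see also~\cite{BKMO24}. Their positive results for recursive queries concern views that are conjunctive or guarded, and do not cover our views. They show that, for monadic Datalog queries and unions of conjunctive queries as views, monotone determinacy is undecidable and does not imply Datalog rewritability. Some restriction on the query is therefore necessary in Theorem~\ref{thm:mso}.

Using two distinct elements as truth values to shorten a formula or a program is a known device~\cite{Avigad03,GS12}. Our programs have neither constants nor inequalities, so the two elements have to be obtained by a case analysis. Our lower bound uses Tseitin's parity constraints~\cite{Tseitin68} and the classical argument that moves a violated constraint away from the pebbles, as in~\cite{ABD09}. Arity hierarchies for Datalog on general structures are known~\cite{Grohe96}. Here the bound has to hold on view instances, under monotone determinacy, and with small automata.

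\section{Preliminaries}

\paragraph{Graph databases and walks}
Let $\sigma$ be a finite set of binary symbols. A \emph{graph database} is a finite $\sigma$-structure. We let $\bar\sigma=\{\bar a\mid a\in\sigma\}$ and write $\bar a(x,y)$ for $a(y,x)$. A \emph{walk} with label $a_1\cdots a_k\in(\sigma\cup\bar\sigma)^*$ is a sequence of nodes $x_0,\dots,x_k$ such that $a_i(x_{i-1},x_i)$ holds for all $i$. For a nonempty word $w$, the database $P_w$ consists of one walk with label $w$ through $|w|+1$ distinct nodes. We write $E[X]$ for the substructure of $E$ induced by $X$, and $[n]$ for $\{1,\dots,n\}$.

\paragraph{Queries and query languages}
A \emph{pattern} of arity $r\ge1$ is a graph database with a tuple of $r$ \emph{distinct} nodes, each incident to an edge. A possibly infinite set of patterns of the same arity defines a \emph{pattern query}. It selects $\bar x$ in $D$ if one of the patterns has a homomorphism to $D$ that sends its tuple to $\bar x$. Pattern queries are preserved under homomorphisms.

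A \emph{two-way RPQ} (2RPQ) $Q$ is given by a nondeterministic automaton over $\sigma\cup\bar\sigma$. The automaton may have several initial states, has no $\varepsilon$-transition, and does not accept the empty word. The patterns of $Q$ are the databases $P_w$ with their two endpoints, for $w$ in the language $L(Q)$ of the automaton. It is an \emph{RPQ} if the automaton only uses letters of $\sigma$. A regular expression with $k$ occurrences of letters yields an automaton with $k+1$ states.

A \emph{C2RPQ} is a conjunctive query with distinct output variables whose atoms are 2RPQs. Its patterns are obtained by replacing each atom by one of its databases $P_w$. A binary C2RPQ is \emph{tree-shaped} if the multigraph that has the variables as vertices and one edge per atom is a tree.

Datalog programs are as in~\cite{FSS15}: they have no constants, negation or inequalities, and a binary goal. The \emph{arity} of a program is the largest arity of its internal symbols. Datalog queries are preserved under homomorphisms.

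\paragraph{Views}
A \emph{view} $\V$ is a finite set of pattern queries, whose names form a schema $\tau$. The $\tau$-structure $\V(D)$ interprets each $V\in\V$ by $V(D)$, and its nodes are those that occur in its facts. An \emph{MSO view} is a view whose queries are given by formulas of monadic second-order logic (MSO). Examples of MSO-definable pattern queries are the unions of C2RPQs of any arity, and all queries built from them by nesting and by transitive closure of binary queries. When $\V$ and $Q$ consist of 2RPQs, $q$ is the number of states of $Q$ and $m$ is the total number of states of $\V$.

\paragraph{Determinacy and rewriting}
A query $R$ over $\tau$ is a \emph{rewriting} of $Q$ using $\V$ if $R(\V(D))=Q(D)$ for all $D$.

\begin{defi}[Monotone determinacy]
A view $\V$ \emph{determines $Q$ in a monotone way} if $\V(D)\subseteq\V(D')$ implies $Q(D)\subseteq Q(D')$, for all $D$ and $D'$.
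\end{defi}

A Datalog rewriting implies monotone determinacy. The converse, here as in~\cite{FSS15}, needs our convention on the empty word.

\begin{exa}\label{ex:eps}
Let $Q=ab\mid(aa)^+b$, $V_1=a\mid\varepsilon$, $V_2=b$ and $V_3=aa$, where $\varepsilon$ selects all pairs $(x,x)$. The union of $V_3^+V_2$ with $\exists z\,(V_1(x,z)\wedge x\neq z\wedge V_2(z,y))$ is a monotone rewriting. However $\V(P_{ab})$ has a homomorphism to $\V(P_b)$, and $Q$ selects a pair in $P_{ab}$ and none in $P_b$. Hence there is no Datalog rewriting.
\end{exa}

\section{Monotone determinacy and colorings}

This section recalls the link with constraint satisfaction from~\cite{CDLV00,CDLV07}, in a form that applies to all our views.

A \emph{dual} of a binary query $Q$ is a graph database $D_Q$, with a set of \emph{sources} and a set of \emph{targets}, that has the following property. For all $D$ and all nodes $u,v$ of $D$, we have $(u,v)\notin Q(D)$ if and only if some homomorphism from $D$ to $D_Q$ sends $u$ to a source and $v$ to a target.

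\begin{lem}\label{lem:dual}
Let $Q$ be a 2RPQ with transition function $\delta$. Let $D_Q$ have the $2^q$ sets of states as nodes, with
\[
a(S,S')\quad\text{iff}\quad\delta(S,a)\subseteq S'\ \text{ and }\ \delta(S',\bar a)\subseteq S .
\]
Let the sources be the sets containing all initial states, and the targets be those containing no final state. Then $D_Q$ is a dual of $Q$.
\end{lem}

\begin{proof}
If $(u,v)\notin Q(D)$, send $x$ to the set of states that can be reached from an initial state by reading a walk from $u$ to $x$. Conversely, let $h$ be a homomorphism such that $h(u)$ is a source. By induction on the walk, $h(x)$ contains every state reached in this way. So if $h(v)$ is a target, no walk from $u$ to $v$ is accepted.
\end{proof}

Fix a view $\V$ and a dual $D_Q$. We call the nodes of $D_Q$ \emph{colors}. The \emph{template} $T$ is the $\tau$-structure on the set of all colors in which $V$ is interpreted by $V^T=V(D_Q)$.

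Let $E$ be a $\tau$-structure with two designated nodes $u$ and $v$. An \emph{assignment} is a map $g$ from a set $Y$ of nodes of $E$ to colors. It is \emph{proper} if it is a homomorphism from $E[Y]$ to $T$, sends $u$ to a source if $u\in Y$, and sends $v$ to a target if $v\in Y$. A \emph{coloring} of $(E,u,v)$ is a proper assignment defined on all nodes.

\begin{prop}\label{prop:color}
Let $\V$ be a view and let $Q$ be a binary pattern query with a dual.
\begin{enumerate}
\item If $u,v$ are nodes of $\V(D)$ and $(u,v)\notin Q(D)$, then $(\V(D),u,v)$ has a coloring.
\item If $\V$ determines $Q$ in a monotone way, then every pattern $(G,u,v)$ of $Q$ satisfies:
\begin{equation}
\text{$u$ and $v$ are nodes of $\V(G)$, and $(\V(G),u,v)$ has no coloring.}\tag{$*$}
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
For (1), a homomorphism from $D$ to $D_Q$ restricts to a homomorphism from $\V(D)$ to $T$.

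For (2), note that $(u,v)\in Q(G)$. If $u$ or $v$ were missing from $\V(G)$, renaming it in $G$ would preserve the view and destroy this answer. Suppose now that $h$ is a coloring. Let the nodes of $D'$ be those of $\V(G)$ together with the colors, the two sets being disjoint. Extend $h$ by the identity on colors, and let $a(x,y)$ hold in $D'$ if and only if $a(h(x),h(y))$ holds in $D_Q$. Then $h$ is a homomorphism from $D'$ to $D_Q$, so $(u,v)\notin Q(D')$.

Let $\bar x\in V(G)$. As $h(\bar x)\in V(D_Q)$, some pattern of $V$, with tuple $\bar z$, has a homomorphism to $D_Q$ that sends $\bar z$ to $h(\bar x)$. The nodes of $\bar z$ are distinct, so we may modify this map by sending $\bar z$ to $\bar x$. The result is a homomorphism to $D'$, and $\bar x\in V(D')$. Hence $\V(G)\subseteq\V(D')$, which contradicts monotone determinacy.
\end{proof}

The last step is the argument used for homomorphic determinacy in~\cite{BKOR20}.

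\section{Small Datalog rewritings}

This section is devoted to our main result.

\begin{thm}\label{thm:main}
Let $\V$ and $Q$ be 2RPQs such that $\V$ determines $Q$ in a monotone way. A Datalog rewriting of $Q$ using $\V$ can be computed in time polynomial in $2^q$ and in the sizes of $\V$ and $Q$. Its arity is at most $(4m+2)2^q+6$. If $\V$ and $Q$ are RPQs, its arity is at most
\[
2m\binom{q}{\lfloor q/2\rfloor}+2^{q+1}+6 .
\]
\end{thm}

\paragraph{Idea of the proof}
The program shows that no coloring exists by trying all colors for one node after the other. It can do so if few of the nodes already colored need to be remembered. We call this number the width, and we bound it for views of paths without determinizing the views.

The usual program stores the colors of the remembered nodes in the name of an internal symbol, which takes exponentially many symbols. Ours stores them in the arguments. It keeps one sample node for each color, and pairs each remembered node with the sample of its color. To indicate which samples are in use, it needs two nodes of different colors. What it proves in this way is that every coloring is constant, and constant colorings are easy to exclude.

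\subsection{A program for structures of small width}

Let $z_1,\dots,z_N$ be an enumeration of the nodes of $E$, and let $Z_i=\{z_{i+1},\dots,z_N\}$. An assignment with domain $Y\subseteq\{z_1,\dots,z_i\}$ is \emph{$i$-dead} if it has no proper extension to $Y\cup Z_i$.

\begin{defi}[Width]
The triple $(E,u,v)$ has \emph{width at most $l$} if there is an enumeration such that, for all $i$, every proper $i$-dead assignment has an $i$-dead restriction to at most $l$ nodes.
\end{defi}

\begin{prop}\label{prop:program}
For every template $T$ and every $l$, there is a Datalog program $\Pi_{T,l}$ of arity $2l+2|T|+6$ such that, for all $(E,u,v)$:
\begin{enumerate}
\item if $(u,v)\in\Pi_{T,l}(E)$, then $(E,u,v)$ has no coloring;
\item if $(E,u,v)$ has width at most $l$ and has no coloring, then $(u,v)\in\Pi_{T,l}(E)$.
\end{enumerate}
It can be computed in time polynomial in $|\tau|$ and $((l+1)|T|)^r$, where $r$ is the largest arity in $\tau$.
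\end{prop}

\begin{proof}
The program has a unary symbol $\Dom$, with rules that make it hold of every node occurring in a fact. As for view instances, we assume that all nodes do. Each of the rules below implicitly has an atom $\Dom(x)$ in its body for each of its variables $x$.

Consider the following tuple of $2l+2|T|+5$ distinct variables, where $c$ ranges over colors:
\[
\xi=\bigl(u,\ v,\ e,\ (f_c,n_c)_{c},\ (x_j,y_j)_{0\le j\le l}\bigr).
\]
Think of $n_c$ as the sample of color $c$, which is in use when $f_c=e$. We call $(x_j,y_j)$ the $j$-th \emph{slot}. We write $\xi[x/y]$ for the result of replacing $x$ by $y$, and $\xi[j{:}c]$ for $\xi[f_c/e,\,y_j/n_c]$. The first group of rules is as follows, for all $j$ and $c$.
\begin{align}
\Bad(\xi[j_1{:}c_1]\cdots[j_r{:}c_r])&\leftarrow V(x_{j_1},\dots,x_{j_r})&&\text{if }(c_1,\dots,c_r)\notin V^T\label{r:edge}\\
\Bad(\xi[j{:}c][x_j/u])&\leftarrow&&\text{if $c$ is not a source}\label{r:src}\\
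\Bad(\xi[j{:}c][x_j/v])&\leftarrow&&\text{if $c$ is not a target}\label{r:tgt}\\
\Bad(\xi)&\leftarrow\textstyle\bigwedge_c\Bad_c(\xi,z)\label{r:branch}\\
\Bad_c(\xi[f_c/e],z)&\leftarrow\Bad(\xi[j{:}c][x_j/z])\label{r:old}\\
\Bad_c(\xi,z)&\leftarrow\Bad(\xi[f_c/e,\,n_c/z,\,x_j/z,\,y_j/z])\label{r:new}
\end{align}
In~\eqref{r:edge}, $V$ is any symbol of $\tau$, $r$ is its arity, and we require that equal indices $j_k$ come with equal colors $c_k$. The second group is:
\begin{align}
\Same(u,v,e)&\leftarrow\Bad(u,v,e,u,\dots,u)\label{r:same}\\
\No_c(u,v)&\leftarrow&&\text{if $c$ is not a source}\label{r:no1}\\
\No_c(u,v)&\leftarrow\Same(u,v,v)&&\text{if $c$ is not a target}\label{r:no2}\\
\No_c(u,v)&\leftarrow V(w_1,\dots,w_r)\wedge\textstyle\bigwedge_k\Same(u,v,w_k)&&\text{if }(c,\dots,c)\notin V^T\label{r:no3}\\
\Goal(u,v)&\leftarrow\textstyle\bigwedge_c\No_c(u,v).\label{r:goal}
\end{align}
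The bounds on the arity and on the construction time can be read off the rules. From now on we use the same names for the variables of $\xi$ and for the entries of a tuple of nodes.

\medskip\noindent\emph{Soundness.}
A coloring $h$ of $(E,u,v)$ \emph{fits} a tuple $\xi$ of nodes if
\begin{itemize}
\item $h(e)\neq h(u)$;
\item for all $c$, $h(f_c)=h(e)$ implies $h(n_c)=c$;
\item for all $j$, $h(x_j)=h(y_j)$.
\end{itemize}
We show by induction on derivations that $\Bad(\xi)$ implies that no coloring fits $\xi$, and that $\Bad_c(\xi,z)$ implies that no coloring $h$ with $h(z)=c$ fits $\xi$.

A coloring that fits a tuple of the form $\xi[j{:}c]$ gives the color $c$ to $x_j$. This justifies \eqref{r:edge}--\eqref{r:tgt}. Rule~\eqref{r:branch} is a case distinction on the color of $z$. For \eqref{r:old} and \eqref{r:new}, let $h$ fit the tuple in the head, with $h(z)=c$. In~\eqref{r:old} we have $h(n_c)=c=h(z)$, so $h$ fits the tuple in the body. In~\eqref{r:new} the new sample $z$ has color $c$, slot $j$ has two equal entries, and the other slots are unchanged. Again $h$ fits the tuple in the body.

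Every coloring with $h(e)\ne h(u)$ fits $(u,v,e,u,\dots,u)$. Hence $\Same(u,v,e)$ implies that all colorings give the same color to $u$ and $e$. It follows that $\No_c(u,v)$ implies that no coloring gives the color $c$ to $u$. This proves~(1).

\medskip\noindent\emph{Completeness.}
Assume the hypotheses of (2), and fix an enumeration that witnesses the width. A tuple $\xi$ of nodes beginning with $u,v$ \emph{encodes} an assignment $g$ if for each node $z$ in the domain of $g$ there is an index $j(z)$ such that
\[
x_{j(z)}=z,\qquad y_{j(z)}=n_{g(z)},\qquad f_{g(z)}=e .
\]
Nothing is required of the other entries. Thus a tuple that encodes $g$ also encodes its restrictions.

\begin{claim}
If $\xi$ encodes an $i$-dead assignment $g$, then $\Bad(\xi)$ is derived.
\end{claim}

We argue by downward induction on $i$. If $g$ is not proper, one of \eqref{r:edge}--\eqref{r:tgt} applies. This covers the case $i=N$. Otherwise $i<N$, and by the definition of width we may assume that $g$ is defined on at most $l$ nodes. Let $j$ be one of the $l+1$ indices that is not of the form $j(z)$. For each color $c$, the extension $g_c$ of $g$ that sends $z_{i+1}$ to $c$ is $(i+1)$-dead.

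If $c$ is in the range of $g$, then $f_c=e$. So~\eqref{r:old} has an instance with head $\Bad_c(\xi,z_{i+1})$, and the tuple in its body encodes $g_c$. If $c$ is not in the range of $g$, the encoding of $g$ uses neither $(f_c,n_c)$ nor slot $j$. Then the tuple in the body of~\eqref{r:new} encodes $g_c$. In both cases the induction hypothesis gives $\Bad_c(\xi,z_{i+1})$, and~\eqref{r:branch} proves the claim.

The empty assignment is $0$-dead and is encoded by every tuple beginning with $u,v$. Hence $\Same(u,v,e)$ is derived for all nodes $e$. For each $c$, the constant map with value $c$ is not a coloring, so one of \eqref{r:no1}--\eqref{r:no3} yields $\No_c(u,v)$. Rule~\eqref{r:goal} concludes.
\end{proof}

\subsection{The width of views of paths}

\begin{prop}\label{prop:width}
Let $\V$ and $Q$ be 2RPQs, with the dual of Lemma~\ref{lem:dual}. Let $w\in L(Q)$ and let $u,v$ be nodes of $E=\V(P_w)$. Then $(E,u,v)$ has width at most $2m2^q$. If $\V$ and $Q$ are RPQs, it has width at most $m\binom{q}{\lfloor q/2\rfloor}$.
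\end{prop}

\begin{proof}
Enumerate the nodes of $E$ in the order of $P_w$. Let $g$ be proper and $i$-dead, with domain $Y$. The case $i=0$ is trivial, so assume $i\geq1$.

Let $p$ be a state of the automaton of some $V\in\V$. Let $A_p$ be the set of $x\in Y$ such that some walk from $x$ to $z_i$ leads from an initial state to $p$. Let $B_p$ be the set of $y\in Z_i$ such that some walk from $z_i$ to $y$ leads from $p$ to a final state. Every walk from $Y$ to $Z_i$ visits $z_i$. Therefore
\[
V(P_w)\cap(Y\times Z_i)=\bigcup_p A_p\times B_p ,
\]
where $p$ ranges over the states of $V$. In the same way $V(P_w)\cap(Z_i\times Y)$ is a union of products $B'_p\times A'_p$. For each of the $2m$ sets $A_p$ and $A'_p$, and each color that $g$ takes on this set, choose one node of the set with this color. Let $K$ be the set of chosen nodes, so that $|K|\le 2m2^q$.

Suppose that the restriction of $g$ to $K$ has a proper extension $h$ to $K\cup Z_i$. We show that $g\cup h$ is proper, which contradicts the choice of $g$. The facts inside $Y$ or inside $Z_i$ are preserved, and the conditions on $u$ and $v$ hold. Consider a fact $V(x,y)$ with $(x,y)\in A_p\times B_p$, and let $x'\in K\cap A_p$ have the color of $x$. Then $V(x',y)$ is a fact of $E$, so $(g(x),h(y))=(h(x'),h(y))\in V^T$. The facts from $Z_i$ to $Y$ are handled symmetrically.

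Now let $\V$ and $Q$ be RPQs. There is then no fact from $Z_i$ to $Y$. Moreover an edge $a(S,S')$ of $D_Q$ remains an edge when $S$ is replaced by a subset. As the words of $V$ are nonempty, the same holds for the pairs of $V^T$. In the argument above it is thus enough that $g(x)\subseteq g(x')$. So we only choose nodes of $A_p$ for the colors in $g(A_p)$ that are maximal under inclusion. These colors form an antichain of subsets of a $q$-element set, and by Sperner's theorem~\cite{Sperner28} there are at most $\binom{q}{\lfloor q/2\rfloor}$ of them.
\end{proof}

\subsection{From patterns to arbitrary graph databases}

\begin{prop}\label{prop:lift}
Let $\V$ be a view and let $Q$ be a binary pattern query with a dual. Assume that every pattern $(G,u,v)$ of $Q$ satisfies $(*)$, and that $(\V(G),u,v)$ always has width at most $l$. Then $\Pi_{T,l}$ is a rewriting of $Q$ using $\V$.
\end{prop}

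\begin{proof}
If $(x,y)\in\Pi_{T,l}(\V(D))$, then $(x,y)\in Q(D)$ by Propositions~\ref{prop:program}(1) and~\ref{prop:color}(1). Conversely, let $(x,y)\in Q(D)$. Some pattern $(G,u,v)$ has a homomorphism to $D$ that sends $(u,v)$ to $(x,y)$, and it restricts to a homomorphism from $\V(G)$ to $\V(D)$. By Proposition~\ref{prop:program}(2) the program selects $(u,v)$ in $\V(G)$. Hence it selects $(x,y)$ in $\V(D)$.
\end{proof}

We can now prove Theorem~\ref{thm:main}. By Proposition~\ref{prop:color}(2), all patterns of $Q$ satisfy $(*)$. So $\Pi_{T,l}$ is a rewriting for the value of $l$ given by Proposition~\ref{prop:width}. Since $|T|=2^q$, its arity is as stated. The template is computed by evaluating the 2RPQs of $\V$ on $D_Q$, which takes time polynomial in the input and in $2^q$. The same is true of the construction of the program, because $r=2$.\qed

\section{Beyond regular path views}

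Proposition~\ref{prop:lift} only asks for a dual and a bound on the width. Both are available in a more general setting.

\begin{thm}\label{thm:mso}
Let $\V$ be an MSO view and let $Q$ be a finite union of tree-shaped C2RPQs. Then $\V$ determines $Q$ in a monotone way if and only if $Q$ has a Datalog rewriting using $\V$. This property is decidable, and a rewriting can be computed when it holds.
\end{thm}

The first ingredient is a variant of the standard power set construction for tree-shaped queries~\cite{FV98}.

\begin{lem}\label{lem:treedual}
A finite union $Q(x,y)$ of tree-shaped C2RPQs has a computable dual.
\end{lem}

\begin{proof}
Root each disjunct at $y$ and, reversing automata where necessary, direct all atoms towards the root. We regard the variables of different disjuncts as distinct, and take the automata of all atoms to be disjoint. Consider sets $S$ made of states of these automata and possibly a marker $\circ$. Say that $S$ \emph{enables} a variable $z$ if it contains a final state of each atom entering $z$, and contains $\circ$ in case $z$ is $x$. Say that $S$ is \emph{closed} if, whenever it enables a variable that is not a root, it contains the initial states of the atom leaving this variable. The nodes of $D_Q$ are the closed sets, and the edges are defined as in Lemma~\ref{lem:dual}. The sources are the sets containing $\circ$. The targets are those that enable no root.

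Fix $D$ and $u$. A node $d$ is a \emph{match} of $z$ if the subtree rooted at $z$ can be satisfied in $D$ with $z$ sent to $d$, and with $x$ sent to $u$ if $x$ is in this subtree. Thus $(u,v)\in Q(D)$ if and only if $v$ is a match of some root.

Define $h(d)$ as follows. It contains $\circ$ if $d=u$. It contains a state $p$ of the atom leaving $z$ if some walk from a match of $z$ to $d$ leads from an initial state to $p$. Then $h(d)$ enables $z$ exactly when $d$ is a match of $z$. Hence $h(d)$ is closed, $h$ is a homomorphism to $D_Q$, and $h(u)$ is a source. Moreover $h(v)$ is a target if $(u,v)\notin Q(D)$.

Conversely, let $h$ be any homomorphism to $D_Q$ with $\circ\in h(u)$. By induction from the leaves, $h(d)$ enables $z$ whenever $d$ is a match of $z$. Indeed, closure provides the initial states of each atom entering $z$, and the edges of $D_Q$ propagate them along an accepting run. So $h(v)$ is not a target if $(u,v)\in Q(D)$.
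\end{proof}

We now code patterns by words. Fix a disjunct with $k$ atoms. A pattern $(G,u,v)$ of this disjunct is given by words $w_1,\dots,w_k$, and its \emph{code} is $w_1\$w_2\$\cdots w_k\$$. The codes form a regular language. The positions of a code correspond to the nodes of $P_{w_1},\dots,P_{w_k}$, and $G$ is obtained by identifying endpoints in a way that only depends on the disjunct. Represent each node of $G$ by its leftmost position. Then $(G,u,v)$ is first-order definable in its code, uniformly, and so $\V(G)$ is MSO-definable in it.

We use the theorem of B\"uchi, Elgot and Trakhtenbrot, which states that an MSO formula over finite words can be effectively translated into a finite automaton~\cite{Thomas97}. For each $V\in\V$ of arity $r_V$, it provides a deterministic automaton that reads a code with $r_V$ marks and accepts if the marked tuple is in $V(G)$. Let $N_V$ be its number of states.

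\begin{lem}\label{lem:msowidth}
For every pattern $(G,u,v)$ of the disjunct such that $u,v$ are nodes of $\V(G)$, the width of $(\V(G),u,v)$ is at most $\sum_{V\in\V}r_V\,N_V\,(|T|+1)^{r_V}$.
\end{lem}

\begin{proof}
Enumerate the nodes of $\V(G)$ by position. Let $g$ be proper and $i$-dead, with domain $Y$; as before we may assume $i\ge1$. A \emph{partial tuple} for $V$ is an element of $(Y\cup\{\star\})^{r_V}$. Its \emph{type} has two components. The first is the tuple obtained by replacing each node by its color. The second is the state of the automaton of $V$ after it has read the code up to $z_i$ included, with the entries other than $\star$ marked.

Two partial tuples of the same type are turned into facts of $V$ by the same ways of filling their stars with nodes of $Z_i$. Choose one partial tuple for each $V$ and each type that occurs, and let $K$ be the set of their nodes. The size of $K$ obeys the stated bound.

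Suppose that the restriction of $g$ to $K$ has a proper extension $h$ to $K\cup Z_i$. In a fact that has entries in both $Y$ and $Z_i$, replace the entries in $Y$ by the chosen partial tuple of the same type. We obtain a fact on $K\cup Z_i$ with the same colors, and $h$ preserves it. Hence $g\cup h$ is proper, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
Compute $D_Q$ and then $T$. Let $l$ be the largest of the bounds of Lemma~\ref{lem:msowidth} over all disjuncts. By Proposition~\ref{prop:color}, monotone determinacy implies $(*)$ for all patterns. By Proposition~\ref{prop:lift}, this implies that $\Pi_{T,l}$ is a rewriting, which in turn implies monotone determinacy. The three properties are therefore equivalent. Finally, $(*)$ is an MSO property of the code of a pattern, with one set variable for each color. Whether it holds for all codes is thus a question of inclusion between regular languages.
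\end{proof}

\section{Lower bounds}

We now show that the arity in Theorem~\ref{thm:main} cannot be substantially reduced.

\begin{thm}\label{thm:lower}
Let $n\ge2$ and $t\ge1$. There are RPQs $\V$ and $Q$, with $q\le n+17$ and $m\le n+3t+29$, such that $\V$ determines $Q$ in a monotone way and every Datalog rewriting has arity at least $t\binom{n}{\lfloor n/2\rfloor}$. The same holds for 2RPQs with the bound $t\,2^n$.
\end{thm}

\begin{cor}\label{cor:tight}
Let $q\ge30$ and $m\ge2q$. Consider the pairs $(\V,Q)$ with at most $m$ and $q$ states, over any alphabet, such that $\V$ determines $Q$ in a monotone way. The least arity that suffices to rewrite all of them in Datalog is $\Theta(m2^q/\sqrt q)$ for RPQs and $\Theta(m2^q)$ for 2RPQs.
\end{cor}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:main}. For the lower bounds take $n=q-17$ and $t=\lfloor(m-q-12)/3\rfloor$, which is at least $m/12$.
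\end{proof}

\paragraph{Idea of the proof}
A path is divided into blocks, and the views force the $M$ nodes of each block to carry $M$ distinct addresses. An address is a set of states of $Q$, so $M$ can be exponential in $n$. One view with about $t$ states links every node to all the nodes that lie $t$ blocks further. It imposes a constraint only when the two addresses are equal. This simulates a grid with $tM$ columns, on which we place a contradictory system of parity constraints. A program of arity less than $tM$ cannot detect the contradiction.

\subsection{Tests and addresses}

Let $B$ be the set of the eight vectors of $\{0,1\}^4$ with an even number of ones. Their coordinates are named $\lf$, $\rt$, $\up$ and $\dn$. Let $\Omega$ be the disjoint union of $[n]$ and $B$. A \emph{one-way test} is a conjunction of conditions on a pair $(S,S')$ of subsets of $\Omega$, each of one of the forms
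\[
s\notin S,\qquad s\in S',\qquad s\in S\Rightarrow s\in S'\qquad\qquad(s\in\Omega).
\]
A \emph{two-way test} may also use the \emph{mirror} conditions, in which $S$ and $S'$ are exchanged. We let $M=\binom{n}{\lfloor n/2\rfloor}$ in the one-way case and $M=2^n$ in the two-way case.

\begin{lem}\label{lem:address}
In each of the two cases there are distinct sets $A_1,\dots,A_M\subseteq[n]$, and sets $\Next$ and $\Diff$ of $O(n^2)$ tests that only mention elements of $[n]$, such that:
\begin{enumerate}
\item each pair $(A_i,A_{i+1})$ satisfies a test of $\Next$;
\item each pair $(A_i,A_j)$ with $i\ne j$ satisfies a test of $\Diff$, and no pair $(X,X)$ does;
\item if $X_1,\dots,X_k\subseteq[n]$, $A_1\subseteq X_1$, $X_k\subseteq A_M$ and each pair $(X_i,X_{i+1})$ satisfies a test of $\Next$, then $(X_1,\dots,X_k)=(A_1,\dots,A_M)$.
\end{enumerate}
\end{lem}

\begin{proof}
We identify a set $X$ with the number $\sum_{s\in X}2^{s-1}$.

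In the one-way case, list the sets of size $\lfloor n/2\rfloor$ in increasing order. Let $\{i,\dots,j\}$ be the lowest maximal run of consecutive elements of such a set. If $j=n$ the set is $A_M$. Otherwise its successor is obtained by replacing this run by $[j-i]\cup\{j+1\}$. For $1\le i\le j<n$, we put in $\Next$ the test
\[
S\cap[j+1]\subseteq\{i,\dots,j\},\qquad[j-i]\cup\{j+1\}\subseteq S',\qquad s\in S\Rightarrow s\in S'\ \text{ for }j+1<s\le n .
\]
This gives (1). If a pair $(X,X')$ of subsets of $[n]$ satisfies this test, then
\[
|X'|\ \ge\ (j-i+1)+|X\setminus[j+1]|\ \ge\ |X| .
\]
If $|X'|=|X|$, then $X\cap[j+1]=\{i,\dots,j\}$ and $X'$ is obtained from $X$ by the replacement above. In the situation of (3), the sizes never decrease, the first is at least $\lfloor n/2\rfloor$ and the last is at most $\lfloor n/2\rfloor$. So all are equal, $X_1=A_1$, $X_k=A_M$, and each set is the successor of the previous one. The set $\Diff$ consists of the tests $s\notin S\wedge s\in S'$ for $s\in[n]$. Property (2) holds because the $A_i$ all have the same size.

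In the two-way case, list all subsets of $[n]$ in decreasing order, so that $A_1=[n]$ and $A_M=\emptyset$. For $j\in[n]$, we put in $\Next$ the test stating that $S\cap[j]=\{j\}$, that $S'\cap[j]=[j-1]$, and that $S$ and $S'$ agree on $[n]\setminus[j]$. These tests express exactly the subtraction of $1$, which gives (1) and (3). The set $\Diff$ consists of the previous tests and their mirror images.
\end{proof}

\subsection{The query and the view}

Let $H=\{\lb,\la,\#,\lend\}$. The following table defines seven languages $L_i$ over $H$ and seven sets $\Gamma_i$ of tests. In each line, $\alpha$ and $\beta$ range over the elements of $B$ that meet the side condition, and $\nu$ ranges over $\Next$.
\[
\begin{array}{c|l|l|l}
i&L_i&\Gamma_i&\text{side condition}\\\hline
1&\lb&A_1\subseteq S',\ \beta\in S'&\lf(\beta)=1\\
2&\la&\nu,\ S\cap B\subseteq\{\alpha\},\ \beta\in S'&\rt(\alpha)=\lf(\beta)\\
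3&\#&S\cap[n]\subseteq A_M,\ A_1\subseteq S',\ S\cap B\subseteq\{\alpha\},\ \beta\in S'&\rt(\alpha)=\lf(\beta)\\
4&\lend&S\cap[n]\subseteq A_M,\ S\cap B\subseteq\{\alpha\}&\rt(\alpha)=0\\
5&(\la^*\#)^t\la^*&S\cap B\subseteq\{\alpha\},\ \beta\in S';\ \text{ also all tests of }\Diff&\dn(\alpha)=\up(\beta)\\
6&\bigcup_{j<t}\lb(\la^*\#)^j\la^*&\beta\in S'&\up(\beta)=0\\
7&\bigcup_{j<t}\la^*(\#\la^*)^j\lend&S\cap B\subseteq\{\alpha\}&\dn(\alpha)=0
\end{array}
\]
Let $\Gamma=\bigcup_i\Gamma_i$. We treat each test as a letter and let $\sigma=H\cup\Gamma$.

The automaton $C$ has the states $\Omega\cup\{\top,\bot\}$. The state $\top$ is initial, the state $\bot$ is final, and both have a loop on every letter of $\Gamma$. The conditions $s\notin S$, $s\in S'$ and $s\in S\Rightarrow s\in S'$ of a test $\gamma$ contribute, respectively, the transitions
\[
s\xrightarrow{\gamma}\bot,\qquad\top\xrightarrow{\gamma}s,\qquad s\xrightarrow{\gamma}s .
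\]
Their mirror images contribute the same transitions on $\bar\gamma$. Let $L_{\mathrm{mix}}$ be the set of words of $\sigma^*$ that contain a letter of $H$ and a letter of $\Gamma$. We define $Q$ and $\V=\{V_0,\dots,V_7\}$ by
\begin{align*}
L(V_0)&=L(C)\cup L_{\mathrm{mix}},\qquad\qquad L(V_i)=L_i\cup\Gamma_i\quad(1\le i\le7),\\
L(Q)&=L(V_0)\ \cup\ \lb\{\la,\#\}^*\lend .
\end{align*}
In the one-way case all these queries are RPQs.

The automaton $C$ has $n+10$ states and $L_{\mathrm{mix}}$ needs $4$. So $n+14$ states suffice for $V_0$, and $n+17$ for $Q$. Each of $V_1,\dots,V_4$ needs $2$ states. By counting occurrences of $\#$, we get automata with $t+3$ states for $V_5$, and $t+2$ states for each of $V_6$ and $V_7$. The total for $\V$ is $n+3t+29$.

Consider a walk $y_0,\dots,y_{L+1}$ with label in $\lb\{\la,\#\}^*\lend$. The edges labeled $\#$ divide the indices $1,\dots,L$ into \emph{blocks}. The walk gives rise to the following view facts, which we call its \emph{layout facts}:
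\begin{itemize}
\item the \emph{horizontal} facts, namely $V_1(y_0,y_1)$, $V_4(y_L,y_{L+1})$ and, for $1\le i<L$, either $V_2(y_i,y_{i+1})$ or $V_3(y_i,y_{i+1})$ according to the label of the edge;
\item $V_5(y_i,y_j)$ whenever $j$ is in the $t$-th block after the block of $i$;
\item $V_6(y_0,y_i)$ for $i$ in the first $t$ blocks, and $V_7(y_i,y_{L+1})$ for $i$ in the last $t$ blocks.
\end{itemize}
We set $W=tM$.

\begin{prop}\label{prop:det}
The view $\V$ determines $Q$ in a monotone way.
\end{prop}

\begin{proof}
Suppose that $\V(D)\subseteq\V(D')$ and $(u,v)\in Q(D)\setminus Q(D')$. Since $L(V_0)\subseteq L(Q)$, the pair is not in $V_0(D)$. So $D$ has a walk $u=y_0,\dots,y_{L+1}=v$ with label in $\lb\{\la,\#\}^*\lend$. Its layout facts hold in $\V(D')$. For each of them choose a witnessing walk in $D'$. Its label is a nonempty word over $H$ or a single test.

The witnesses of the horizontal facts form a walk from $u$ to $v$. Its label is neither in $\lb\{\la,\#\}^*\lend$ nor in $L_{\mathrm{mix}}$, so these witnesses are all tests. Any other witness can be completed into a walk from $u$ to $v$ by horizontal witnesses, at least one of which is needed. The resulting label is not in $L_{\mathrm{mix}}$, so this witness is a test as well.

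Let $R_i$ be the set of states that $C$ can reach from $\top$ by reading a walk of $D'$ from $u$ to $y_i$, and let $S_i=R_i\cap\Omega$. The horizontal witnesses show that $\top\in R_i$. They also show that $\bot\notin R_i$, as otherwise $C$ would accept a walk from $u$ to $v$. By the definition of $C$, it follows that $(S_i,S_j)$ satisfies $\gamma$ whenever $\gamma(y_i,y_j)$ holds in $D'$.

For $1\le i\le L$, the horizontal test entering $y_i$ puts an element of $B$ in $S_i$, and the one leaving $y_i$ allows at most one. Call this element $\beta_i$. By Lemma~\ref{lem:address}(3), the sets $S_i\cap[n]$ run through $A_1,\dots,A_M$ in each block. Hence all blocks have size $M$. If $i+W\le L$, then $V_5(y_i,y_{i+W})$ is a layout fact, and its witness is not in $\Diff$ by Lemma~\ref{lem:address}(2). Altogether we obtain, for indices in $[L]$:
\begin{align*}
&\lf(\beta_1)=1,&&\rt(\beta_i)=\lf(\beta_{i+1})\ \ (i<L),&&\rt(\beta_L)=0,\\
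&\up(\beta_i)=0\ \ (i\le W),&&\dn(\beta_i)=\up(\beta_{i+W})\ \ (i\le L-W),&&\dn(\beta_i)=0\ \ (i>L-W).
\end{align*}
So the vectors $\beta_1,\dots,\beta_L$ contain an odd number of ones in total. This is impossible, as each of them is in $B$.
\end{proof}

\subsection{Programs of small arity}

Let $D_0$ be the database whose nodes are the subsets of $\Omega$, in which $\gamma(S,S')$ holds if and only if $(S,S')$ satisfies the test $\gamma$. It has no edge labeled in $H$. By induction on the length of a walk ending in $S$, every state that $C$ reaches from $\top$ on this walk is in $S\cup\{\top\}$. Hence $Q(D_0)=\emptyset$.

\begin{prop}\label{prop:arity}
No Datalog program of arity less than $W$ is a rewriting of $Q$ using $\V$.
\end{prop}

\begin{proof}
Suppose that $\Pi$ is such a rewriting, with at most $k$ variables in each rule. Let $w\in\lb\{\la,\#\}^*\lend$ describe $(k+1)t$ blocks of size $M$. Let $y_0,\dots,y_{L+1}$ be the nodes of $P_w$, where $L=(k+1)W$. The facts of $E=\V(P_w)$ are exactly the layout facts.

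Let $\mathcal G$ be the undirected graph on $[L]$ with the edges $\{i,i+1\}$ and $\{i,i+W\}$. We identify $i$ with $y_i$. The \emph{rows} of $\mathcal G$ are the $k+1$ intervals $\{jW+1,\dots,jW+W\}$, and its \emph{columns} are the $W$ residue classes modulo $W$. Rows and columns are connected, and every row meets every column.

A \emph{flow} $\varphi$ labels each edge of $\mathcal G$ with a bit. It gives each vertex $i$ a vector $\varphi_i$, whose coordinates $\lf$, $\rt$, $\up$ and $\dn$ are the bits of the edges to $i-1$, $i+1$, $i-W$ and $i+W$. A missing edge counts as $0$, except that $\lf(\varphi_1)=1$. The flow has \emph{defect} $d$ if $d$ is the only vertex with $\varphi_d\notin B$. The zero flow has defect $1$. Flipping the bits along a simple path from $d$ to $d'$ moves the defect to $d'$, and only changes the vectors on this path.

For a flow $\varphi$ with defect $d$, we define $h_\varphi(y_0)=h_\varphi(y_{L+1})=\emptyset$ and
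\[
h_\varphi(y_i)=A_j\cup\{\varphi_i\}\qquad\text{for }i\in[L]\setminus\{d\},\ \text{ where }j\equiv i\pmod M .
\]
Then $h_\varphi$ sends every fact of $E$ that does not involve $y_d$ to a fact of $\V(D_0)$. For a fact $V_5(y_i,y_j)$ with $j\neq i+W$, the two addresses differ and a test of $\Diff$ is satisfied. In all other cases, the test is given by the table and Lemma~\ref{lem:address}(1).

A vertex $d$ is \emph{safe} for a tuple $\bar z$ of nodes if some column avoids $\bar z$, and $d$ is joined to this column by a path of $\mathcal G$ that avoids $\bar z$.

\begin{claim}
Suppose that $\Pi$ derives $I(\bar z)$ on $E$, and that $\varphi$ is a flow whose defect $d$ is safe for $\bar z$. Then $\Pi$ derives $I(h_\varphi(\bar z))$ on $\V(D_0)$.
\end{claim}

We use induction on the derivation. Its last step involves a set $Y$ of at most $k$ nodes, which includes $\bar z$. Some row avoids $Y$. Let $d'$ be a vertex of this row. Since $d$ is safe, we can go from $d$ to a column, along the column to the row, and along the row to $d'$, always avoiding $\bar z$. So there is a flow $\varphi'$ with defect $d'$ such that $h_{\varphi'}(\bar z)=h_\varphi(\bar z)$.

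The map $h_{\varphi'}$ is defined on $Y$ and preserves the view facts in the body of the rule. Each internal fact in the body has fewer than $W$ nodes, so it avoids some column. The chosen row joins $d'$ to this column, hence $d'$ is safe for this fact. By induction, its image under $h_{\varphi'}$ is derived on $\V(D_0)$. The same rule then derives $I(h_{\varphi'}(\bar z))$, which proves the claim.

As $w\in L(Q)$, the program selects $(y_0,y_{L+1})$ in $E$. The defect of the zero flow is safe for this pair. By the claim, $\Pi$ selects $(\emptyset,\emptyset)$ in $\V(D_0)$, although $Q(D_0)$ is empty.
\end{proof}

Theorem~\ref{thm:lower} follows from Propositions~\ref{prop:det} and~\ref{prop:arity}.

\begin{rem}
The exponential growth is not due to a large alphabet or to the use of automata. There are $O(n^2)$ letters. Moreover $L(C)=\Gamma^*\bigl(\bigcup_{s\in\Omega}I_sK_s^*O_s\bigr)\Gamma^*$, where $I_s$, $K_s$ and $O_s$ are the sets of letters labeling the transitions from $\top$ to $s$, from $s$ to $s$, and from $s$ to $\bot$. For $t=1$, the view and the query are therefore defined by regular expressions of total length $O(n^3)$, while every rewriting has arity, and hence size, $2^{\Omega(n)}$.
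\end{rem}

\section{Conclusions}

Under monotone determinacy, an RPQ has a Datalog rewriting using RPQ views whose size is polynomial in the input and in $2^q$, and the exponential dependence on $q$ cannot be avoided. For $m\ge2q$ the worst-case arity is $\Theta(m2^q/\sqrt q)$, and it becomes $\Theta(m2^q)$ when edges may be followed in both directions. The existence of a rewriting does not depend on the views being path queries: it holds for all MSO views in our sense, and for unions of tree-shaped queries.

Several questions remain. Our bounds on the arity are not known to match when $m$ is much smaller than $q$. The procedure of Theorem~\ref{thm:mso} goes through MSO, and we have not determined the complexity of monotone determinacy for tree-shaped queries and C2RPQ views. Finally, our bounds concern the worst case, and we do not know whether the least arity of a rewriting can be computed for a given view and query.

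\end{document}
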